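\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\M{{\mathcal M}}
\def\D{{\mathbf D}}
\def\w{{\mathbf w}}

\begin{document}

\title[The Kalman criterion for degenerate parabolic systems]
{An elementary proof of the Kalman criterion for a class of degenerate parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of a theorem of Ait Ben Hassi, Fadili and Maniar: a one-dimensional degenerate parabolic system with constant matrices and a coercive, possibly non-diagonalizable, diffusion matrix is null controllable from an open set if and only if every Fourier mode satisfies Kalman's rank condition. The degeneracy may be weak or strong, with $xa'\leqslant Ka$ for some $K<2$. The proof uses neither Carleman estimates nor complex analysis. Its main step is a spectral inequality obtained from Gronwall's lemma and an integration by parts.
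\end{abstract}

\maketitle

\section{Introduction and Main result}

This paper deals with the system of $n$ equations with $m$ controls
\begin{equation}\label{syst}
\left\lbrace\begin{array}{ll}
\partial_tY=(\D\M+A)Y+Bv\mathbf 1_\omega&\text{in }(0,T)\times(0,1),\\
\mathbf CY=0&\text{on }(0,T)\times\{0,1\},\\
Y(0,\cdot)=Y_0&\text{in }(0,1).
\end{array}\right.
\end{equation}
Here $T>0$, the set $\omega\subset(0,1)$ is open and nonempty, and $\D,A\in\mathcal L(\R^n)$ and $B\in\mathcal L(\R^m;\R^n)$ are constant matrices. We suppose that, for some $\alpha_0>0$,
\begin{equation}\label{coercive}
\D\xi\cdot\xi\geqslant\alpha_0|\xi|^2\qquad\forall\xi\in\R^n.
\end{equation}
The operator $\M y=(ay_x)_x$ acts on each component. Its coefficient satisfies
\begin{equation}\label{hypa}
a\in\mathcal C([0,1])\cap\mathcal C^1((0,1]),\qquad a(0)=0,\qquad a>0\ \text{ and }\ xa'\leqslant Ka\ \text{ in }(0,1],
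\end{equation}
and we are in one of two cases.
\begin{itemize}
\item Weak degeneracy (WD): $K\in[0,1)$. Then $\mathbf CY=0$ means that $Y=0$ at $x=0$ and at $x=1$.
\item Strong degeneracy (SD): $K\in[1,2)$ and $a\in\mathcal C^1([0,1])$. Then $\mathbf CY=0$ means that $aY_x=0$ at $x=0$ and $Y=0$ at $x=1$.
\end{itemize}
We call \eqref{syst} \emph{null controllable} at time $T$ when every $Y_0\in L^2(0,1)^n$ is driven to $Y(T)=0$ by some $v\in L^2(Q_\omega)^m$, where $Q_\omega=(0,T)\times\omega$.

In the nondegenerate case, F.~Ammar-Khodja et al.\ \cite{ABDG} characterized this property by a Kalman condition when $\D$ is diagonalizable. E.~Fern\'andez-Cara, M.~Gonz\'alez-Burgos and L.~de Teresa \cite{FGT} allowed Jordan blocks of size at most four. P.~Lissy and E.~Zuazua \cite{LZ} removed this restriction by combining an estimate for each Fourier mode with the Lebeau--Robbiano method \cite{LR,Miller}. Their result has been extended to measurable control sets in \cite{CL} and to time-dependent matrices in \cite{ALL}. These last three works take as given a \emph{spectral inequality} for the Laplacian, that is, a bound for a finite sum of eigenfunctions in terms of its restriction to $\omega$.

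For degenerate systems, the criterion is due to E.~M.~Ait Ben Hassi, M.~Fadili and L.~Maniar, in \cite{AFM1} for diagonalizable $\D$ and in \cite{AFM} for non-diagonalizable $\D$. They start from Carleman estimates for one degenerate equation and derive from them a Carleman estimate for a scalar equation of order $2n$. To follow \cite{LZ} instead, one needs a spectral inequality for $\M$, and the difficulty moves there. For $a(x)=x^\alpha$, $0<\alpha<2$, such inequalities are proved with Carleman estimates in \cite{BP,BPS}; see \cite{LW} for higher dimensions. For rough nondegenerate coefficients, the proof in \cite{AE} uses quasiconformal mappings. We know of no reference that covers all the coefficients considered here.

In the current paper we keep the scheme of \cite{LZ} and prove the required spectral inequality in about one page, by calculus in the single variable $x$. This argument is our contribution. It replaces the elliptic extension in an extra variable, the Carleman estimate at the degenerate point and the interior Carleman estimates of \cite{BP}. For eigenvalues up to $r^2$ it gives the constant $e^{Cr\log r}$. This is larger than the optimal $e^{Cr}$ known for $x^\alpha$ \cite{BPS}, but it suffices for null controllability. We also prove the other steps in full, so that no controllability or unique continuation result is quoted.

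We work with the adjoint problem, written forward in time,
\begin{equation}\label{adj}
\partial_tz=(\D^*\M+A^*)z,\qquad\mathbf Cz=0,\qquad z(0)=z_0\in L^2(0,1)^n,
\end{equation}
and with the observability inequality
\begin{equation}\label{obs}
\|z(T)\|\leqslant C\|B^*z\|_{L^2(Q_\omega)}\qquad\forall z_0\in L^2(0,1)^n.
\end{equation}
All functions are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$, with scalar or vector values. The letter $C$ stands for various positive constants that depend only on $a,\omega,T,\D,A,B$. For $L\in\mathcal L(\R^n)$ we put
\[
[L|B]=\big(L^{n-1}B|\cdots|LB|B\big),
\]
and $(\lambda_j)_{j\geqslant1}$ is the sequence of eigenvalues of $-\M$. The result to be proved is \cite[Theorem 1.1]{AFM}.

\begin{theorem}\label{main}
Assume \eqref{coercive}, \eqref{hypa}, and either {\rm(WD)} or {\rm(SD)}. For any $T>0$ and any nonempty open set $\omega\subset(0,1)$, the null controllability of \eqref{syst} at time $T$ is equivalent to
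\begin{equation}\label{kalman}
\operatorname{rank}[\lambda_j\D-A|B]=n\qquad\forall j\geqslant1.
\end{equation}
\end{theorem}

The Jordan form of $\D$ plays no role. The monotonicity of $a(x)/x^\theta$ near $0$, assumed in \cite{AFM} in the case (SD), is not needed either.

Section 2 recalls the functional setting. Section 3 contains the spectral inequality, and Section 4 the estimate for one Fourier mode. Theorem \ref{main} is deduced from these two results in Section 5.

\section{Wellposedness of the problem}

The material of this section is standard; see \cite{ACF,CMP} for the operator $\M$. Let $H^1_a$ be the Hilbert space of those $u\in L^2(0,1)$ that are locally absolutely continuous in $(0,1]$ and satisfy $\sqrt a\,u'\in L^2(0,1)$, $u(1)=0$ and, in the case (WD), $u(0)=0$. The domain of $\M$ is
\[
H^2_a=\{u\in H^1_a:\ au'\in H^1(0,1)\}.
\]
Fix $\beta\in(\frac12,1)$ with $2\beta\geqslant K$. By \eqref{hypa}, $x^{-K}a(x)$ is nonincreasing, so
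\begin{equation}\label{lower}
a(x)\geqslant a(1)\,x^{2\beta},\qquad 0<x\leqslant1.
\end{equation}
Since $u(1)=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{point}
u(x)^2\leqslant\|\sqrt a\,u'\|^2\int_x^1\frac{dy}{a(y)}\leqslant Cx^{1-2\beta}\|\sqrt a\,u'\|^2\qquad\forall u\in H^1_a.
\end{equation}
As $x^{1-2\beta}$ is integrable, Ascoli's theorem and dominated convergence show that $H^1_a$ is compactly embedded in $L^2(0,1)$. Moreover,\footnote{The boundary term $au'y$ has an integrable derivative, hence a limit at $0$. In the case (WD) this limit is zero because $y(0)=0$. In the case (SD), $a\leqslant Cx$ and $(au')^2/a\in L^1$ force $(au')(0)=0$. Then $au'=O(\sqrt x)$, and a nonzero limit would contradict $y\in L^2$.}
\begin{equation}\label{form}
\langle-\M u,y\rangle=\int_0^1au'y'\,dx\qquad\forall u\in H^2_a,\ y\in H^1_a.
\end{equation}
Thus $-\M$ is the self-adjoint operator associated with this form, and $L^2(0,1)$ has an orthonormal basis $(\w_j)$ with $-\M\w_j=\lambda_j\w_j$ and $0<\lambda_j\to\infty$.

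Put $L_j=\lambda_j\D-A$. By \eqref{coercive} we have $L_j\xi\cdot\xi\geqslant(\alpha_0\lambda_j-|A|)|\xi|^2$, whence
\begin{equation}\label{decay}
|e^{-tL_j}|=|e^{-tL_j^*}|\leqslant Ce^{-\alpha_0\lambda_jt},\qquad0\leqslant t\leqslant T.
\end{equation}
So $\D\M+A$ generates the strongly continuous semigroup $S(t)\sum_j\xi_j\w_j=\sum_j(e^{-tL_j}\xi_j)\w_j$ on $L^2(0,1)^n$, where $\xi_j\in\R^n$. For $z_0=\sum_j\xi_j\w_j$, the solutions of \eqref{syst} and \eqref{adj} are
\[
Y(t)=S(t)Y_0+\int_0^tS(t-s)Bv(s)\mathbf 1_\omega\,ds,\qquad z(t)=S(t)^*z_0=\sum_j(e^{-tL_j^*}\xi_j)\w_j.
\]
In particular,
\begin{equation}\label{dual}
\langle Y(T),z_0\rangle=\langle Y_0,z(T)\rangle+\iint_{Q_\omega}v(t,x)\cdot B^*z(T-t,x)\,dx\,dt.
\end{equation}

\section{A spectral inequality for one equation}

The proof below gathers all the derivatives of a function in one weighted quantity and then looks at the order of the dominant one. This idea comes from Bang's work on quasianalytic functions \cite{Bang}; see also \cite{NSV}. As $a$ need not be smooth, we use the derivatives $u,\ au',\ (au')',\dots$ attached to $\M$. Treating $x$ as the evolution variable is also the basis of the flatness method \cite{MRR}, and a layer near the degenerate boundary is discarded in a similar way in \cite[Lemma 2.1]{LW}.

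\begin{proposition}\label{spectral}
There are constants $C>0$ and $r_0\geqslant2$, depending only on $a$ and $\omega$, such that
\[
\|u\|\leqslant e^{Cr\log r}\|u\|_{L^2(\omega)}
\]
for all $r\geqslant r_0$ and all $u\in\operatorname{span}\{\w_j:\lambda_j\leqslant r^2\}$.
\end{proposition}

\begin{proof}
Let $u=\sum_{\lambda_j\leqslant r^2}c_j\w_j$ with $\|u\|=1$. For $i\geqslant0$ set
\[
u_{2i}=\M^iu,\qquad u_{2i+1}=a\,(\M^iu)',\qquad\rho_{2i}=1,\qquad\rho_{2i+1}=1/a.
\]
Each $u_k$ is a finite combination of the $\w_j$ or of the $a\w_j'$, so it is of class $\mathcal C^1$ in $(0,1]$. By the definitions and \eqref{form},
\begin{equation}\label{chain}
u_k'=\rho_{k+1}u_{k+1},\qquad\int_0^1\rho_ku_k^2\,dx=\sum_j\lambda_j^kc_j^2\leqslant r^{2k}\qquad(k\geqslant0).
\end{equation}

\medskip\noindent
{\bf Step 1:} {\it The $u_k$ cannot all be small at the same point.}
Put $f_k=x^\beta u_k$ for even $k$ and $f_k=u_k$ for odd $k$. Then
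\[
f_k'=\frac\beta x\,f_k+\frac{x^\beta}{a}\,f_{k+1}\quad(k\text{ even}),\qquad f_k'=x^{-\beta}f_{k+1}\quad(k\text{ odd}).
\]
In both cases \eqref{lower} gives $|f_k'|\leqslant x^{-1}|f_k|+Cx^{-\beta}|f_{k+1}|$. Define
\[
G(x)=\sum_{k\geqslant0}\frac{f_k(x)^2}{(4r)^{2k}}.
\]
For our fixed finite sum $u$, both $f_k$ and $f_k'$ are $O(r^k)$ as $k\to\infty$, locally uniformly in $(0,1]$. We may therefore differentiate term by term, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{gronwall}
|G'|\leqslant\frac2x\,G+Crx^{-\beta}\sum_{k\geqslant0}\frac{|f_k|}{(4r)^k}\,\frac{|f_{k+1}|}{(4r)^{k+1}}\leqslant\Big(\frac2x+Crx^{-\beta}\Big)G.
\end{equation}
By \eqref{point} and \eqref{chain} with $k=1$, if $r_0$ is large enough,
\[
\int_0^{e^{-r}}u^2\,dx\leqslant Cr^2e^{-(2-2\beta)r}\leqslant\frac12.
\]
Hence $u(x_0)^2\geqslant\frac12$ at some $x_0\in[e^{-r},1]$, and $G(x_0)\geqslant f_0(x_0)^2\geqslant\frac12e^{-2r}$. Since $\beta<1$, the integral of $2/x+Crx^{-\beta}$ over $[e^{-r},1]$ is at most $Cr$. Gronwall's lemma, applied to \eqref{gronwall} between $x$ and $x_0$, gives
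\begin{equation}\label{Glower}
G(x)\geqslant e^{-Cr}\qquad\forall x\in[e^{-r},1].
\end{equation}

\medskip\noindent
{\bf Step 2:} {\it The dominant derivative on $\omega$ has order at most $Cr$.}
Fix $\chi\in\mathcal C^1_c(\omega)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on a compact interval $I$ of positive length. We take $r_0$ so large that $I\subset[e^{-r_0},1]$. Set
\[
b_0=\|u\|_{L^2(\omega)},\qquad b_k=\Big(\int_\omega\chi^{2k}\rho_ku_k^2\,dx\Big)^{1/2}\quad(k\geqslant1).
\]
By \eqref{chain}, $(2r)^{-k}b_k\leqslant2^{-k}$. So the sequence $(2r)^{-k}b_k$ attains its maximum at some index $N\geqslant0$. As $a$ is bounded, $f_k^2\leqslant C\rho_ku_k^2$, and integrating \eqref{Glower} over $I$ we get
\[
|I|\,e^{-Cr}\leqslant C\sum_{k\geqslant0}4^{-k}\Big(\frac{b_k}{(2r)^k}\Big)^2\leqslant C\Big(\frac{b_N}{(2r)^N}\Big)^2\leqslant C\,4^{-N}.
\]
This and the choice of $N$ show that
\begin{equation}\label{index}
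N\leqslant Cr,\qquad b_N\geqslant e^{-Cr},\qquad b_{N+1}\leqslant2r\,b_N.
\end{equation}

\medskip\noindent
{\bf Step 3:} {\it Descent from $b_N$ to $b_0$.}
For $k\geqslant1$, we use \eqref{chain} and integrate by parts:
\[
b_k^2=\int_\omega\chi^{2k}u_ku_{k-1}'\,dx=-\int_\omega\chi^{2k}\rho_{k+1}u_{k-1}u_{k+1}\,dx-2k\int_\omega\chi^{2k-1}\chi'\,u_{k-1}u_k\,dx.
\]
Since $\rho_{k+1}=\rho_{k-1}$ and $a\rho_{k-1}\rho_k=1$, the Cauchy--Schwarz inequality gives
\[
b_k^2\leqslant b_{k-1}\,(b_{k+1}+\kappa k\,b_k),\qquad\text{where }\kappa=2\max|\sqrt a\,\chi'|.
\]
In particular $b_k>0$ implies $b_{k-1}>0$, so $b_0,\dots,b_N$ are positive. Dividing by $b_{k-1}b_k$, we obtain
\[
\frac{b_k}{b_{k-1}}\leqslant\frac{b_{k+1}}{b_k}+\kappa k,\qquad1\leqslant k\leqslant N.
\]
As $b_{N+1}/b_N\leqslant2r$, it follows that $b_k/b_{k-1}\leqslant2r+\kappa N^2$ for $1\leqslant k\leqslant N$. With \eqref{index}, we conclude that
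\[
e^{-Cr}\leqslant b_N\leqslant(2r+\kappa N^2)^N\,b_0\leqslant e^{Cr\log r}\|u\|_{L^2(\omega)}.\qedhere
\]
\end{proof}

\section{A useful result on the Fourier modes}

The rank condition enters through the following finite-dimensional estimate, a variant of \cite[Lemma 3.1]{LZ} and \cite[Proposition 3.4]{CL}. The determinant argument in Step 1 is that of \cite{ABDG,FGT,AFM}. The reduction to a scalar equation in Step 2 is also used in \cite{CL}. We need only the time interval of length $1/\mu$, for which compactness is enough.

\begin{proposition}\label{mode}
Assume \eqref{kalman}. For all $\mu\geqslant1$, all $j$ such that $\lambda_j\leqslant\mu$, and all $\xi\in\R^n$,
\[
|\xi|^2\leqslant C\mu^{2n^2}\int_0^{1/\mu}|B^*e^{-tL_j^*}\xi|^2\,dt.
\]
\end{proposition}

\begin{proof}
{\bf Step 1:} {\it The Kalman matrix.}
Let $\Gamma(\lambda)=[\lambda\D-A|B]\,[\lambda\D-A|B]^*$. The polynomial $\det\Gamma$ is positive at every $\lambda_j$, and $\lambda_j\to\infty$, so $\inf_j\det\Gamma(\lambda_j)>0$. The eigenvalues of $\Gamma(\lambda_j)$ are positive and at most $C\mu^{2(n-1)}$. Hence the smallest one is at least $C^{-1}\mu^{-2(n-1)^2}$, that is,
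\begin{equation}\label{algebra}
|\xi|^2\leqslant C\mu^{2(n-1)^2}\sum_{k=0}^{n-1}|B^*(L_j^*)^k\xi|^2.
\end{equation}

\medskip\noindent
{\bf Step 2:} {\it The time derivatives.}
Let $R>0$, and let $h$ solve a scalar equation $h^{(n)}=\sum_{k<n}\gamma_kh^{(k)}$ with constant coefficients $|\gamma_k|\leqslant R$. Then
\begin{equation}\label{ode}
\sum_{k=0}^{n-1}h^{(k)}(0)^2\leqslant C_{n,R}\int_0^1h(s)^2\,ds.
\end{equation}
Indeed, by homogeneity we may suppose that the left side equals $1$. The integral is then a positive continuous function of the coefficients and the initial data, which range over a compact set.

Now $|L_j^*/\mu|\leqslant|\D|+|A|$. By the Cayley--Hamilton theorem, each component of $s\mapsto B^*e^{-sL_j^*/\mu}\xi$ solves an equation of the above form, with $R$ independent of $j$, $\mu$ and $\xi$. So \eqref{ode} gives
\[
\sum_{k=0}^{n-1}\mu^{-2k}|B^*(L_j^*)^k\xi|^2\leqslant C\mu\int_0^{1/\mu}|B^*e^{-tL_j^*}\xi|^2\,dt.
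\]
We insert this in \eqref{algebra} and note that $2(n-1)^2+2(n-1)+1\leqslant2n^2$.
\end{proof}

\section{Proof of the main result}

The necessity of \eqref{kalman} is the classical argument. For the sufficiency we use a form of Miller's direct version \cite{Miller} of the Lebeau--Robbiano method.

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that \eqref{kalman} fails for some $j$. Then there is $\xi\neq0$ with $B^*(L_j^*)^k\xi=0$ for $k<n$, and thus for all $k$ by the Cayley--Hamilton theorem. The solution $z(t)=(e^{-tL_j^*}\xi)\w_j$ of \eqref{adj} satisfies $B^*z=0$ and $z(T)\neq0$. For $Y_0=z(T)$, identity \eqref{dual} gives $\langle Y(T),z_0\rangle=\|z(T)\|^2>0$ for every control. So \eqref{syst} is not null controllable.

Suppose now that \eqref{kalman} holds. We prove \eqref{obs}. Let $z$ solve \eqref{adj} and put $\mathcal O=\|B^*z\|_{L^2(Q_\omega)}$. Let $0<t\leqslant t_0$, where $t_0\leqslant\min(T,\frac12,r_0^{-1/2})$ will be chosen small, independently of $z$. Write $z=z^\flat+z^\sharp$, where $z^\flat$ consists of the modes with $\lambda_j\leqslant t^{-4}$, and set $J=[t-t^4,t]\subset[\frac{3t}4,t]$. By \eqref{decay},
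\begin{equation}\label{high}
\|z^\sharp(s)\|\leqslant Ce^{-\alpha_0/(4t^3)}\|z(t/2)\|\qquad\forall s\in J.
\end{equation}
For $z^\flat$ we use first \eqref{decay}, then Proposition \ref{mode} with $\mu=t^{-4}$ for each Fourier coefficient of $z^\flat(t-t^4)$, and finally Proposition \ref{spectral} with $r=t^{-2}$ for each component of $B^*z^\flat(s)$, $s\in J$:
\begin{equation}\label{low}
\|z^\flat(t)\|\leqslant C\|z^\flat(t-t^4)\|\leqslant Ct^{-4n^2}\|B^*z^\flat\|_{L^2(J\times(0,1))}\leqslant e^{t^{-5/2}}\|B^*z^\flat\|_{L^2(J\times\omega)}.
\end{equation}
The last inequality holds for small $t_0$ because $t^{-2}\log(1/t)=o(t^{-5/2})$ as $t\to0$. Since $B^*z^\flat=B^*z-B^*z^\sharp$, estimates \eqref{high} and \eqref{low} give
\[
\|z(t)\|\leqslant e^{t^{-5/2}}\Big(\mathcal O+Ce^{-\alpha_0/(4t^3)}\|z(t/2)\|\Big).
\]
Put $g(t)=e^{-t^{-5/2}}\|z(t)\|$. After decreasing $t_0$ once more, we have for all $t\in(0,t_0]$
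\[
g(t)\leqslant\mathcal O+C\exp\Big(\Big(\frac2t\Big)^{5/2}-\frac{\alpha_0}{4t^3}\Big)\,g(t/2)\leqslant\mathcal O+\frac12\,g(t/2).
\]
The function $g$ is bounded on $(0,t_0]$, so its supremum there is at most $2\mathcal O$. By \eqref{decay},
\[
\|z(T)\|\leqslant C\|z(t_0)\|\leqslant2Ce^{t_0^{-5/2}}\mathcal O,
\]
which is \eqref{obs}.

Finally, let $Y_0\in L^2(0,1)^n$. By \eqref{obs}, the map $B^*z(T-\cdot)|_{Q_\omega}\mapsto-\langle Y_0,z(T)\rangle$ is a well-defined bounded linear form on a subspace of $L^2(Q_\omega)^m$. By Riesz's theorem on the closure of this subspace, it is represented by some $v\in L^2(Q_\omega)^m$. For this control, \eqref{dual} reads $\langle Y(T),z_0\rangle=0$ for all $z_0$. Hence $Y(T)=0$.
\end{proof}

\end{document}
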